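# Small-Noise Limit of a Stochastic Method for Unconstrained Vector Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stochastic differential equation of Schäffler, Schultz, and Weinzierl for $m$ objectives in $n$ variables, under a dissipativity condition, as the noise level $\epsilon$ tends to zero. Convexity is not assumed. For $C^4$ objectives, paths started at a regular Pareto-critical point converge on the time scale $\epsilon^{-2}$ to an obliquely reflected diffusion, as long as the limit stays in a compact set of regular points. The rate $\epsilon\sqrt{\log(1/\epsilon)}$ is optimal. For generic smooth problems with $n\ge m-1$, every limit of the stationary laws is equivalent to surface measure on a union of components of the regular set. If the critical set is connected and regular, the limit is unique, and we bound the distance from it at all times.

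**Key Words.** Vector optimization, Pareto-critical points, reflected diffusions, invariant measures, small noise.

## 1. Introduction

We consider the problem

$$\text{(VOP)}\qquad \min_{x\in\mathbb R^n} f(x),\qquad f=(f_1,\dots,f_m)\in C^2,\quad m\ge2 .$$

A point $x$ is dominated by $y$ if $f(y)\ne f(x)$ and $f_i(y)\le f_i(x)$ for all $i$. Undominated points are Pareto optimal. Let $G(x)$ be the matrix with columns $\nabla f_i(x)$. Let $q(x)=G(x)\alpha(x)$ be the shortest vector in their convex hull, where $\alpha(x)$ is a vector of convex weights. The critical set $\Sigma=\{q=0\}$ contains all Pareto-optimal points.

Schäffler, Schultz, and Weinzierl (Ref. 1) proposed to explore the Pareto set with

$$\text{(SDE)}\qquad dX_t=-q(X_t)\,dt+\epsilon\,dB_t,\qquad X_0=x_0 .$$

Their main result, Theorem 3.3, holds under a growth condition. It states that $X$ hits every ball around a Pareto-optimal point in finite mean time, and that $X_t$ converges in distribution to a law $\mu_\epsilon$ under which $q$ has mean zero. It does not say where $\mu_\epsilon$ lies, how it is spread, or how fast it is approached. We address these questions for small $\epsilon$. The following consequence of their growth condition is assumed throughout.

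**Assumption A.** There are $\gamma,r>0$ such that $x\cdot q(x)\ge\gamma$ for $|x|\ge r$.

**Definition 1.1.** A point $z\in\Sigma$ is regular if

- (R1) the vectors $\nabla f_1(z),\dots,\nabla f_m(z)$ are affinely independent;
- (R2) $H(z)=\sum_i\alpha_i(z)\nabla^2f_i(z)$ is positive definite on $\{u:\nabla f_i(z)\cdot u=0\text{ whenever }\alpha_i(z)>0\}$.

The set of regular points is denoted by $\mathcal R$.

These are the usual second-order sufficient conditions for local Pareto optimality, together with a rank condition. The geometry of such points is studied in Refs. 2–3. Put $\delta_\epsilon=\epsilon\sqrt{\log(1/\epsilon)}$, and call each weak limit point of $\mu_\epsilon$ as $\epsilon\to0$ a *limit law*. We prove three results.

(a) Let $f\in C^4$ and $x_0\in\mathcal R$. On bounded intervals, $X_{t/\epsilon^2}$ is within $O(\delta_\epsilon)$ in mean of an explicit reflected diffusion on $\mathcal R$, until the latter leaves a given compact part of $\mathcal R$ (Theorem 3.2).

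(b) For generic $f\in C^\infty$ with $n\ge m-1$, every limit law is equivalent to $(m-1)$-dimensional surface measure on a union of components of $\mathcal R$ (Theorem 4.1). Such a component is covered entirely, including its dominated parts.

(c) If $f\in C^4$ and $\Sigma$ is connected and regular, there is exactly one limit law. The law of $X_t$ is within $C(\delta_\epsilon+e^{-c\epsilon^2t})$ of it in the bounded Lipschitz distance (Theorem 4.2).

Liu, Tong, and Liu (Ref. 4) studied (SDE) as multiobjective Langevin dynamics. For strongly convex objectives, they used $|q|^2$ as a Lyapunov function to keep the process near the Pareto set, and we borrow this choice. Svaiter (Ref. 5) showed that $q$ is in general only $1/2$-Hölder continuous. The Lipschitz continuity asserted in Theorem 2.1(ii) of Ref. 1 is therefore false in general, and we do not use it.

Katzenberger (Ref. 6) treats diffusions forced onto a manifold without boundary. His theory describes our process only until some weight $\alpha_i$ vanishes, whereas the long-time law depends on what happens afterwards. Słomiński (Ref. 7) obtained the rate $\delta_\epsilon$ for penalization with normal reflection in convex polyhedra, which corresponds to the case $f_i=|x-c_i|^2/2$. Sarantsev (Ref. 8) proved weak convergence of oblique penalizations when corners are avoided. Here the state space is curved, may have positive codimension, and has corners, and the reflection has to be identified from $f$.

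Section 2 develops the geometry of $\mathcal R$. Section 3 proves the convergence of paths, and Section 4 describes the limit laws. Section 5 contains examples.

## 2. Manifold of Regular Critical Points

Positive constants $c,C$ may change from line to line and never depend on $\epsilon$ or $\delta$. Let $\mathbf 1=(1,\dots,1)\in\mathbb R^m$, let $Q$ be the orthogonal projection onto $\mathbf 1^\perp$, and put $h=Qf$. The optimality conditions for $\alpha(x)$ read

$$s_i:=\nabla f_i\cdot q-|q|^2\ge0,\qquad \alpha_is_i=0. \tag{1}$$

Hence $Dh\,q=\sum_is_iQe_i$. The drift leaves $h$ unchanged while all weights are positive, and it pushes $h$ in the fixed direction $-Qe_i$ only when $\alpha_i=0$. This is the origin of the reflection.

In the next theorem, the neighborhood $U$ may be shrunk whenever necessary. All maps are understood to be defined on a larger neighborhood containing $\bar U$ and $\pi(\bar U)$.

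**Theorem 2.1.** Let $f\in C^4$, and let $\mathcal K\subset\mathcal R$ be compact. On a bounded neighborhood $U$ of $\mathcal K$, there are $C^3$ maps $\pi,\lambda$, $C^2$ vector fields $d_1,\dots,d_m$, and a $C^2$ scalar product $\langle u,v\rangle_x=u^TM(x)v$ with the following properties.

(i) Locally $\pi=\zeta\circ h$, where $\zeta\in C^3$ and $h\circ\zeta=\mathrm{id}$. The map $\pi$ is a retraction onto an $(m-1)$-dimensional manifold $\Gamma$. Moreover, $\lambda=\lambda\circ\pi$, $d_i=d_i\circ\pi$, and

$$|x-\pi(x)|+|\alpha(x)-\lambda(x)|\le C|q(x)|,\qquad -D\pi\,q=\sum_is_id_i. \tag{2}$$

(ii) There is a constant $\beta$ such that, at each $z\in\Gamma$ and for each tangent vector $u$,

$$G^Td_i=\lambda_i\mathbf 1-e_i,\qquad \langle u,d_i\rangle_z=D\lambda_i\,u-\beta\lambda_i\,\nabla f_i\cdot u. \tag{3}$$

(iii) In $U$, the set $\Sigma$ equals $\{z\in\Gamma:\lambda(z)\ge0\}$. It is a manifold with corners consisting of regular points, and $\operatorname{dist}(x,\Sigma)\le C|q(x)|$.

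(iv) In $U$, both $q$ and the gradient of $V=|q|^2$ are Lipschitz, $|\nabla V|^2\le CV$, and $q\cdot\nabla V\ge cV$.

**Proof.** (i) For $z\in\mathbb R^n$ and $\sum_i\lambda_i=1$, put $\Theta(z,\lambda)=(G(z)\lambda,h(z))$. The derivative of $\Theta$ at $(p,\alpha(p))$, $p\in\mathcal K$, is

$$(u,\nu)\mapsto(Hu+G\nu,\;QG^Tu),\qquad \nu\in\mathbf 1^\perp .$$

Suppose that this vector vanishes. Then $G^Tu$ is a multiple of $\mathbf 1$, and it is zero because $G\alpha=0$. It follows that $u^THu=0$, so $u=0$ by (R2) and $\nu=0$ by (R1). Thus $\Theta$ has $C^3$ local inverses, uniformly in $p$.

By (R1), $\alpha$ is unique and continuous near $\mathcal K$. Define $(\pi(x),\lambda(x))$ as the unique solution near $(x,\alpha(x))$ of $\Theta=(0,h(x))$. Locally it is a function of $h(x)$, which gives $\zeta$ and $\Gamma$. The estimate in (2) follows from $\Theta(x,\alpha(x))=(q(x),h(x))$. The identity follows from (1), with

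$$d_i=-D\zeta(h)Qe_i .$$

Note that (i) requires only the invertibility of $D\Theta$.

(ii) Put $M=\sum_j\lambda_j(\nabla^2f_j+\beta\nabla f_j\nabla f_j^T)$. For large $\beta$, this matrix is positive definite on $\mathcal K$, and hence nearby. Otherwise, letting $\beta\to\infty$, compactness would give a point of $\mathcal K$ and a unit vector $u$ with $\sum_j\alpha_j(\nabla f_j\cdot u)^2=0$ and $u^THu\le0$, contrary to (R2).

On $\Gamma$, we have $QG^Td_i=-Qe_i$ and $G\lambda=0$. These give the first formula in (3). Differentiating $G\lambda=0$ along $u$ yields

$$\Big(\sum_j\lambda_j\nabla^2f_j\Big)u=-G\,D\lambda\,u .$$

The Euclidean product of the right side with $d_i$ is $D\lambda_i\,u$, since $\sum_jD\lambda_j=0$. The remaining part of $M$ contributes $-\beta\lambda_i\nabla f_i\cdot u$.

(iii) The description of $\Sigma$ follows from (2). Condition (R1) is open, and positivity of $M$ implies (R2). At $z\in\Sigma$, let $I=\{i:\lambda_i(z)=0\}$. By (3), the tangent vectors $d_i$, $i\in I$, are linearly independent, and so are the restrictions of $D\lambda_i$, $i\in I$, to the tangent space. These $\lambda_i$ are therefore part of a coordinate system on $\Gamma$. Since $\lambda_i(\pi(x))\ge-C|q(x)|$, replacing the negative ones by zero proves the distance bound.

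(iv) By (R1), $\alpha(x)$ solves a uniformly strongly convex quadratic program with Lipschitz data. Hence $\alpha$ and $q$ are Lipschitz. Danskin's formula gives $\nabla V=2Hq$. By (1),

$$q^THq=q^T\Big(H+\beta\sum_j\alpha_j\nabla f_j\nabla f_j^T\Big)q-\beta|q|^4 .$$

The matrix in parentheses is close to $M$, which proves the claim. □

By (3), $d_i$ is the inward normal of the face $\lambda_i=0$ with respect to $M$. To compare paths near corners, we need a squared norm whose level sets have flat pieces parallel to these normals. The idea is due to Dupuis and Ishii (Ref. 9). We give a direct construction.

**Theorem 2.2.** There are $\kappa,\eta>0$ and a function $\Phi(z,v)$, $z\in U$, with the following properties. It is $C^2$ for $v\ne0$, it is even and homogeneous of degree two in $v$, and $c|v|^2\le\Phi\le C|v|^2$. Moreover,

$$|\lambda_i(z)|\le\kappa,\quad\langle v,d_i(z)\rangle_z\le\eta|v|_z\quad\Longrightarrow\quad\nabla_v\Phi(z,v)\cdot d_i(z)\le0. \tag{4}$$

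**Proof.** By compactness, we can choose $U$ and $\kappa<1/(2m)$ so that the vectors $d_i(z)$ with $|\lambda_i(z)|\le2\kappa$ are uniformly linearly independent. Let $\chi$ be smooth, with values in $[0,1]$, equal to one on $[-\kappa,\kappa]$, and supported in $(-2\kappa,2\kappa)$.

In this proof, lengths and orthogonality refer to $\langle\cdot,\cdot\rangle_z$. For $I\subset\{1,\dots,m\}$, let $\Pi_I$ be the projection onto the orthogonal complement of $\{d_i:i\in I\}$. For a small $\xi>0$, put $t_k=\xi^{m+1-k}$, $\eta=\sqrt{t_0}$, and

$$N_I(z,v)=(1+t_{|I|})\,|\Pi_Iv|^2\prod_{j\in I}\chi(\lambda_j(z)).$$

For $v\ne0$, define $\Phi>0$ as the unique solution of

$$\sum_I\big(N_I/\Phi-1\big)_+^3=t_0^3 .$$

Then $\Phi<\max_IN_I\le(1+t_0)\Phi$. By the implicit function theorem, $\Phi$ is $C^2$, and $\nabla_v\Phi$ is a nonnegative combination of those $\nabla_vN_I$ for which $N_I>\Phi$. It suffices to prove $\langle\Pi_Iv,d_i\rangle\le0$ for such $I$ under the hypotheses of (4). This is clear if $i\in I$.

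Let $i\notin I$, $k=|I|$, and $|v|=1$. From $N_I>\Phi\ge N_\emptyset/(1+t_0)=1$, we get $|v-\Pi_Iv|^2\le t_k$. Therefore

$$\langle\Pi_Iv,d_i\rangle\le\eta+C\sqrt{t_k}\le C\sqrt{\xi t_{k+1}} .$$

On the other hand, $N_{I\cup\{i\}}\le(1+t_0)N_I$ and $\chi(\lambda_i)=1$. For small $\xi$, this gives

$$\frac{\langle\Pi_Iv,d_i\rangle^2}{|\Pi_Id_i|^2}=|\Pi_Iv|^2-|\Pi_{I\cup\{i\}}v|^2\ge|\Pi_Iv|^2\Big(1-\frac{(1+t_0)(1+t_k)}{1+t_{k+1}}\Big)\ge ct_{k+1}.$$

We have $|\Pi_Id_i|\ge c$, and none of these constants depends on $\xi$. For small $\xi$, the two estimates force $\langle\Pi_Iv,d_i\rangle<0$. □

## 3. Reflected Diffusion as the Limit of the Stochastic Method

We use the slow time scale $Y_t=X_{t/\epsilon^2}$, on which

$$dY_t=-\epsilon^{-2}q(Y_t)\,dt+dW_t,\qquad Y_0=x_0. \tag{5}$$

The same Brownian motion $W$ is used for all $\epsilon$. The first sentence of the next theorem is classical. It recovers recurrence and convergence without Lipschitz continuity of $q$.

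**Theorem 3.1.** If $n\epsilon^2<2\gamma$, then (5) has a unique strong solution, which hits every ball in finite mean time and converges in distribution to its unique invariant law $\mu_\epsilon$. For $R\ge\max(r,|x_0|)$, $t\ge0$, and small $\epsilon$,

$$\mathbb P(|Y_t|>2R)\le2^{\,n-2\gamma/\epsilon^2},\qquad \mathbb E\int_t^{t+1}1_{\{|Y_s|\le2R\}}\sum_i(\nabla f_i\cdot q)(Y_s)\,ds\le C\epsilon^2. \tag{6}$$

Both bounds also hold for the stationary process. In particular, limit laws exist and are carried by $\Sigma$.

**Proof.** Equations with additive nondegenerate noise and bounded measurable drift have unique strong solutions (Ref. 10). Localization gives a solution up to explosion. The generator applied to $|x|^2$ is at most $n-2\gamma/\epsilon^2<0$ outside a ball. The standard criteria for locally bounded drift (Refs. 11–12) then give nonexplosion, finite mean hitting times, and convergence to a unique invariant law.

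Put $\gamma'=\gamma/\epsilon^2-(n-1)/2$. Let $\varrho$ be the stationary diffusion on $[R,\infty)$ with drift $-\gamma'/\varrho$ and reflection at $R$, driven by the radial Brownian motion of $Y$. While $|Y|>\varrho$, the difference $|Y|-\varrho$ grows at a rate of at most $\gamma'R^{-2}(|Y|-\varrho)$. Gronwall's lemma gives $|Y|\le\varrho$. The density of $\varrho$ is proportional to $y^{-2\gamma'}$, which proves the first bound.

For the second, apply Itô's formula to $\chi f_i$, where $\chi$ is a compactly supported cutoff equal to one on $\{|x|\le2R\}$. The contribution from outside this ball is controlled by the first bound. Letting $t\to\infty$ gives the stationary version of the first bound, and the second follows from it in the same way. Finally, $\nabla f_i\cdot q\ge|q|^2$ by (1). □

For the rest of this section, $f\in C^4$, and $O$ is a relatively open subset of $\Sigma$ with $\bar O\subset\mathcal R$. We apply Section 2 with $\mathcal K=\bar O$.

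**Definition 3.1.** A solution of (RDE) from $z\in O$ is a continuous adapted process $Z$ in $\Sigma$ with $Z_0=z$, considered up to its exit time $\tau_O$ from $O$, such that for all $i$

$$\text{(RDE)}\qquad df_i(Z)=\nabla f_i(Z)\cdot dW+\tfrac12\Delta f_i(Z)\,dt-dA-dL_i,\qquad \alpha_i(Z)\,dL_i=0 .$$

Here $A,L_1,\dots,L_m$ are continuous, adapted, nondecreasing, and start at zero.

Locally $Z=\zeta(h(Z))$, and $A$ does not appear in $h(Z)$. By Itô's formula,

$$dZ=D\pi(Z)\,dW+\tfrac12\Delta\pi(Z)\,dt+\sum_id_i(Z)\,dL_i. \tag{7}$$

**Definition 3.2.** A $\delta$-solution is a continuous adapted process in $\pi(\bar U)$, defined up to a stopping time, of the form

$$dZ=\sigma_t\,dW+b_t\,dt+\sum_id_i(Z)\,dL_i,\qquad |\sigma_t-D\pi(Z)|+|b_t-\tfrac12\Delta\pi(Z)|\le\delta .$$

We require that $\lambda_i(Z)\ge-\delta$, and that the continuous nondecreasing process $L_i$ grows only when $\lambda_i(Z)\le\delta$.

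A solution of (RDE) is a $\delta$-solution for every $\delta>0$.

**Lemma 3.1.** Let $x_0\in U$, and let $\sigma$ be the exit time of $Y$ from $U$. There is $\theta>0$ such that

$$\tau_\epsilon=\inf\{t:V(Y_t)\ge V(x_0)+4\delta_\epsilon^2/\theta\}$$

satisfies $\mathbb P(\tau_\epsilon\le T\wedge\sigma)\le C_T\epsilon^2$ for every $T$. Up to $\tau_\epsilon\wedge\sigma$, the process $\pi(Y)$ is a $\delta$-solution with $\delta=C(|q(x_0)|+\delta_\epsilon)$.

**Proof.** Put $F=\exp(\theta V/\epsilon^2)$. By Theorem 2.1(iv), for small $\theta$ and almost everywhere in $U$,

$$\big(\tfrac12\Delta-\epsilon^{-2}q\cdot\nabla\big)F\le\theta\epsilon^{-2}F\,(C-cV/\epsilon^2)\le C\epsilon^{-2}.$$

Itô's formula applies to functions with Lipschitz gradient, because the noise is nondegenerate (Ref. 13). At time $\tau_\epsilon$, we have $F(Y)=\epsilon^{-4}F(x_0)$. Optional stopping therefore gives the probability bound.

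For the second claim, apply Itô's formula to $\pi(Y)$ and use (2), with $dL_i=\epsilon^{-2}s_i(Y)\,dt$. If $s_i>0$, then $\alpha_i=0$, and hence $|\lambda_i|\le C|q|$. □

The next lemma is the main estimate. The exponential weight in its proof follows Lions and Sznitman (Ref. 14).

**Lemma 3.2.** There are $\rho,\delta_0,k_0>0$ such that the following holds for $\delta\le\delta_0$. Let $Z,Z'$ be $\delta$-solutions up to time $\tau$, with deterministic initial points, and put $v=Z-Z'$.

(i) If both are driven by $W$, then $\mathbb E\sup_{t\le T\wedge\tau}|v_t|\le C_T(|v_0|+\delta)$.

(ii) Suppose that $Z'$ is driven by $W+k\int v\,dt$, where $k\ge k_0$, and that $|v|\le\rho$ up to $\tau$. Then, for $t\le1$ and with $C$ independent of $k$,

$$\mathbb E\big[e^{(k-k_0)(t\wedge\tau)}|v_{t\wedge\tau}|^2\big]\le C|v_0|^2+C_k\delta^2 .$$

**Proof.** Put $\bar f=\sum_jf_j$ and, for a constant $\Lambda$,

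$$\Psi(z,z')=\Phi(z,z-z')\exp\big(\Lambda\bar f(z)+\Lambda\bar f(z')\big).$$

We first show that reflection cannot increase $\Psi$ when $D\delta\le|v|\le\rho$, for $D$ large and $\rho,\delta_0$ small.

Let $z,z'\in\Gamma$, $v=z-z'$, $|\lambda_i(z)|\le\delta$, and $\lambda_i(z')\ge-\delta$. The vector $v$ is tangent at $z$ up to $O(|v|^2)$. By (3),

$$\langle v,d_i(z)\rangle_z=\lambda_i(z)-\lambda_i(z')+O(|v|^2+\delta|v|)\le\eta|v|_z .$$

Thus (4) applies. Also, $\nabla_z\Phi=O(|v|^2)$, and $\nabla\bar f\cdot d_i=m\lambda_i-1\le-1/2$ by (3). Apart from the exponential factor, the derivative of $\Psi$ in $z$ along $d_i(z)$ is at most $C|v|^2-\Lambda\Phi/2$. This is nonpositive for large $\Lambda$. The same argument applies to reflection at $z'$, since

$$-\nabla_v\Phi(z,v)=\nabla_v\Phi(z',-v)+O(|v|^2).$$

Fix $\Lambda$. Choose $a$ so that $\Psi\ge a\delta^2$ implies $|v|\ge D\delta$. Let $g$ be a nondecreasing $C^2$ function with $g=2a$ on $[0,a]$ and $g(s)=s$ for $s\ge3a$. Put

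$$S=\delta^2g(\Psi/\delta^2),$$

regarded as a function of $(z,v)$. It is $C^2$ and comparable to $|v|^2+\delta^2$. By the homogeneity of $\Phi$,

$$|\partial_z^j\partial_v^lS|\le CS^{1-l/2},\qquad j+l\le2 .$$

Now apply Itô's formula to $S(Z,v)$ while $|v|\le\rho$. The reflection terms are nonpositive. The drift and diffusion coefficients of $Z$ are bounded. Those of $v$, apart from the term containing $k$, are $O(\sqrt S)$.

That term is $-k\sigma'_tv$, where $\sigma'_tv=v+O(|v|^2+\delta|v|)$. By homogeneity, $\partial_v\Psi\cdot\sigma'_tv\ge\Psi$, after decreasing $\rho$ and $\delta_0$ independently of $k$. Since $sg'(s)\ge g(s)-3a$, we obtain, for every $k\ge0$,

$$dS\le\big[(k_0-k)S+3ak\delta^2\big]dt+dN,\qquad d\langle N\rangle\le CS^2dt,$$

with a martingale $N$ and a constant $k_0$. This proves (ii).

For $k=0$, it gives $\log S_t\le\log S_0+Ct+N'_t$, where $N'$ is a martingale with $\langle N'\rangle_t\le Ct$. Hence (i) holds up to the first time that $|v|\ge\rho$. By Markov's inequality, this time precedes $T\wedge\tau$ with probability at most $C_T(|v_0|+\delta)$. Since $v$ is bounded, (i) follows. □

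**Theorem 3.2.** Let $f\in C^4$, and let $O\subset\Sigma$ be relatively open with $\bar O\subset\mathcal R$.

(i) For every $z\in O$, (RDE) has a pathwise unique solution $Z$ up to $\tau_O$.

(ii) For every $T$, all $x_0\in\mathbb R^n$, $z\in O$, and small $\epsilon$,

$$\mathbb E\Big[1\wedge\sup_{t\le T\wedge\tau_O}|X_{t/\epsilon^2}-Z_t|\Big]\le C_T\big(|x_0-z|+\delta_\epsilon\big). \tag{8}$$

**Proof.** (i) Uniqueness follows from Lemma 3.2(i) as $\delta\to0$.

For existence, fix $T$. Let $Y^j$ solve (5) from $z$ with $\epsilon=2^{-j}$, and let $\sigma_j$ be its exit time from $U$. Lemmas 3.1 and 3.2 and the Borel–Cantelli lemma show that, almost surely for all large $j$,

$$\sup_{t\le T\wedge\sigma_j\wedge\sigma_{j+1}}|Y^j_t-Y^{j+1}_t|\le2^{-j/2},\qquad \sup_{t\le T\wedge\sigma_j}|q(Y^j_t)|\le C\delta_{2^{-j}} .$$

Take an open set $U'\supset\bar O$ with closure in $U$, and a large random index $j_0$. By induction, all $Y^j$, $j\ge j_0$, stay in $U$ and close to $Y^{j_0}$ until $Y^{j_0}$ leaves $U'$ or time $T$ is reached. On this interval they converge uniformly to a path $Z$ in $\Sigma$. If the interval ends before $T$, then $Z$ has already left $O$. Thus $Z$ is continuous and adapted, and $Y^j\to Z$ uniformly on $[0,T\wedge\tau_O]$.

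By (1) and Itô's formula,

$$df_i(Y^j)=\nabla f_i(Y^j)\cdot dW+\tfrac12\Delta f_i(Y^j)\,dt-dK_i^j,\qquad K_i^j=A^j+L_i^j,$$

where $dA^j=4^j|q(Y^j)|^2dt$ and $dL_i^j=4^js_i(Y^j)\,dt$. Along a subsequence, all other terms converge uniformly almost surely, and hence so do the nondecreasing processes $K_i^j$. By (1),

$$dA^j=\sum_i\alpha_i(Y^j)\,dK_i^j .$$

As $\alpha$ is continuous in $U$, the processes $A^j$ and $L_i^j$ converge uniformly too. The relation $\alpha_i(Y^j)\,dL_i^j=0$ passes to the limit, which proves (RDE).

(ii) We may assume that $|x_0-z|$ is small, so that $|q(x_0)|\le C|x_0-z|$. Put $\delta=C(|x_0-z|+\delta_\epsilon)$. Lemmas 3.1 and 3.2 and estimate (2) bound the mean maximal distance between $Y$ and $Z$ by $C\delta$, up to the time $T\wedge\tau_O\wedge\sigma\wedge\tau_\epsilon$.

This time equals $\tau_\epsilon$ with probability $O(\epsilon^2)$. If it equals $\sigma$, then $|Y-Z|\ge\operatorname{dist}(\bar O,\partial U)$ at that moment, which has probability $O(\delta)$. This proves (8). □

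By Lemma 3.2, $Z$ depends continuously in probability on its initial point. Together with pathwise uniqueness, this gives the Markov property. We write $\mathcal H$ for the $(m-1)$-dimensional surface measure on $\mathcal R$.

**Lemma 3.3.** The process $Z$ spends zero time in each $\mathcal H$-null set. If $O$ is connected, $z\in O$, and $B\subset O$ is a Borel set with $\mathcal H(B)>0$, then

$$\mathbb P_z(\tau_O>1,\ Z_1\in B)>0 .$$

**Proof.** The semimartingale $\lambda_i(Z)$ has quadratic variation $|\nabla\lambda_i(Z)|^2dt$, and $\nabla\lambda_i\ne0$ on the face $\lambda_i=0$. By the occupation time formula, $Z$ spends zero time on the faces.

Off the faces, the $L_i$ are constant. In the local coordinates $h$, the process $Z$ is then a uniformly elliptic diffusion with $C^2$ coefficients. Such a diffusion, killed on leaving a ball, has a strictly positive transition density in that ball (Ref. 15). Countably many balls and rational starting times give the first claim.

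For the second, there is $s<1$ such that, with positive probability, $\tau_O>s$ and $Z_s$ lies on no face. Removing the faces from a connected manifold with corners leaves it connected. A finite chain of overlapping coordinate balls then leads to $B$. □

## 4. Limit Laws

We begin with two lemmas that identify sets of limit measure zero. The first is a stationary form of Krylov's estimate (Ref. 13), and it needs only $f\in C^2$. Write $\mathcal L=\tfrac12\epsilon^2\Delta-q\cdot\nabla$, so that $\int\mathcal L\varphi\,d\mu_\epsilon=0$ for $\varphi\in C^2_c$.

**Lemma 4.1.** Let $I=\{i_0,\dots,i_k\}$ with $k\ge1$, and put $h_I=(f_{i_l}-f_{i_0})_{l=1}^k$. For every limit law $\mu$ and every Lebesgue null Borel set $N\subset\mathbb R^k$,

$$\mu\{x:\operatorname{rank}Dh_I(x)=k,\ h_I(x)\in N\}=0 .$$

**Proof.** Put $a_I=Dh_IDh_I^T$. Let $\psi$ be smooth and convex with bounded gradient, and apply stationarity to a cutoff of $\psi\circ h_I$. Since $|Dh_I\,q|\le C\sum_i\nabla f_i\cdot q$, division by $\epsilon^2$ and (6) give, in the limit,

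$$\int\operatorname{tr}\big(\nabla^2\psi(h_I)\,a_I\big)\,d\mu\le C\|\nabla\psi\|_\infty. \tag{9}$$

Let $g\ge0$ be continuous, nonzero, and compactly supported. By the theorems of Brenier and McCann (see Ref. 16), there is a convex $\psi$ whose gradient transports $g^kdy$ to Lebesgue measure on a centered ball of the same mass. It satisfies $|\nabla\psi|\le C\|g\|_{L^k}$, and $\det\nabla^2\psi\ge g^k$ almost everywhere.

The function $\det^{1/k}$ is concave and monotone on positive semidefinite matrices. Hence the mollifications of $\psi$ and $g$ satisfy the same inequality everywhere. Insert them into (9), use the arithmetic–geometric mean inequality, and remove the mollification. This gives

$$\int g(h_I)\,(\det a_I)^{1/k}\,d\mu\le C\|g\|_{L^k}.$$

The image of $(\det a_I)^{1/k}\mu$ under $h_I$ is therefore absolutely continuous. □

**Lemma 4.2.** Let $f\in C^4$ and $p\in\Sigma$. Suppose that $\alpha(p)>0$, that $D\Theta(p,\alpha(p))$ is invertible, and that the restriction of $H(p)$ to $\ker Dh(p)$ has a negative eigenvalue. Then some neighborhood of $p$ has $\mu_\epsilon$-measure $O(\epsilon)$.

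**Proof.** Theorem 2.1(i) is available near $p$. There all $s_i$ vanish, so $Dh\,q=0$ and $D\pi\,q=0$. Thus $q(x)$ is the Euclidean projection of $G(x)\lambda(x)$ onto $\ker Dh(x)$.

Let $z=\pi(x)$, let $\Pi(z)$ be the projection onto $\ker Dh(z)$, and put $J=\Pi H\Pi$. Taylor's formula, the identity $h(x)=h(z)$, and (2) give

$$q(x)=J(z)(x-z)+O(|q|^2).$$

Invertibility of $D\Theta$ means that $J$ is nondegenerate on $\ker Dh$. Hence the spectral projection $\Pi_-(z)$ for its negative eigenvalues is $C^2$. Put $y(x)=\Pi_-(z)(x-z)$. Then

$$Dy\,q=Jy+O(|q|^2).$$

Moreover, $Dy(p)$ is the identity on the range of $\Pi_-(p)$, so $Dy\ne0$ near $p$. For $S=(\epsilon^2+|y|^2)^{1/2}$, we obtain

$$\mathcal LS\ge c\Big(\frac{|y|^2}{S}+\frac{\epsilon^4}{S^3}\Big)-C(|q|^2+\epsilon^2)\ge c\epsilon-C(|q|^2+\epsilon^2).$$

Take $\chi(x)=\chi_1(\pi(x)-p)\,\chi_1(x-\pi(x))$, where $\chi_1\ge0$ is a bump function with small support that equals one near zero. Then $q\cdot\nabla\chi$ vanishes near $\Sigma$, and so it is $O(|q|^2)$. Consequently,

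$$\mathcal L(\chi S)\ge c\epsilon\chi-C(|q|^2+\epsilon^2)$$

on the support of $\chi$. Integration against $\mu_\epsilon$ and (6) give $\int\chi\,d\mu_\epsilon\le C\epsilon$. □

We now make the word "generic" precise.

**Assumption B.** We have $f\in C^\infty$ and $n\ge m-1$, and:

- (B1) for every index set $I$ with $|I|\ge m-1$, zero is a regular value of $(x,\lambda)\mapsto\sum_{i\in I}\lambda_i\nabla f_i(x)$ on $\{\sum_{i\in I}\lambda_i=1\}$;
- (B2) for $k\le m-2$, the map $G$ is transversal to the manifold of matrices of rank $k$.

For any smooth $f$, conditions (B1) and (B2) hold for $f(x)+E^Tx$ for almost every $E\in\mathbb R^{n\times m}$. This follows from the parametric transversality theorem, because $(G(x)+E)\lambda$ and $G(x)+E$ are submersions in $E$. If $x\cdot\nabla f_i(x)/|x|\to\infty$ as $|x|\to\infty$ for every $i$, all these perturbations also satisfy Assumption A.

**Theorem 4.1.** Let $\mu$ be a limit law.

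(i) If $f\in C^4$, the restriction of $\mu$ to each component of $\mathcal R$ is either zero or equivalent to $\mathcal H$.

(ii) Under Assumption B, $\mu(\mathcal R)=1$. Hence $\mu$ is equivalent to $\mathcal H$ on a nonempty union of components of $\mathcal R$, and has no mass elsewhere.

**Proof.** (i) On $\mathcal R$, the map $h$ is a local coordinate system. Lemma 4.1 therefore gives $\mu|_{\mathcal R}\ll\mathcal H$.

Let $O$ be connected and as in Theorem 3.2, and let $F\ge0$ be bounded and Lipschitz. If $\epsilon_j\to0$ and $x_j\to z\in O$, then (8) gives

$$\liminf_j\mathbb E_{x_j}F(Y_1)\ge\mathbb E_z[F(Z_1);\ \tau_O>1].$$

Represent $\mu_{\epsilon_j}\to\mu$ by almost surely convergent random points. Stationarity and Fatou's lemma yield

$$\mu(B)\ge\int_O\mathbb P_z(\tau_O>1,\ Z_1\in B)\,\mu(dz)$$

for all Borel sets $B$. If $\mu(O)>0$, Lemma 3.3 shows that $\mathcal H|_O\ll\mu$. Each component of $\mathcal R$ is an increasing union of such sets $O$.

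(ii) Consider first the points of $\Sigma$ where $\operatorname{rank}G=k\le m-2$. By (B2), they lie in a manifold of dimension

$$n-(n-k)(m-k)\le2k-n<k,$$

which is empty if $k=0$. Its image under each $h_I$ with $|I|=k+1$ is null. At a critical point, the affine hull of the gradients equals their span, so some such $Dh_I$ has rank $k$. By Lemma 4.1, these points have $\mu$-measure zero. Thus (R1) holds $\mu$-almost everywhere.

By (B1), the set $\mathcal M=\{(x,\lambda):G(x)\lambda=0,\ \sum_i\lambda_i=1\}$ is a manifold of dimension $m-1$. The points of $\mathcal M$ where $D\Theta$ is singular are exactly the critical points of $h|_{\mathcal M}$. Their image under $h$ is null by Sard's theorem. The sets $\mathcal M\cap\{\lambda_i=0\}$ have dimension $m-2$, so their images are null as well.

By Lemma 4.1, at $\mu$-almost every point we have $\alpha>0$ and $D\Theta$ is invertible. At such a point, $H$ is nondegenerate on $\ker Dh=\ker G^T$. Either the point is regular or Lemma 4.2 applies. Countably many neighborhoods cover the points of the second kind, which therefore have measure zero. □

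If a whole component of $\Sigma$ is regular, the limit on it can be identified, with a rate.

**Theorem 4.2.** Let $f\in C^4$, and let $P\subset\mathcal R$ be a connected component of $\Sigma$. Let $F$ range over all 1-Lipschitz functions with $|F|\le1$, and let $\epsilon$ be small.

(i) On $P$, (RDE) has a unique invariant law $\mu_P$, and $\mu_P$ is equivalent to $\mathcal H|_P$.

(ii) For each sufficiently small neighborhood $U$ of $P$,

$$\Big|\int_UF\,d\mu_\epsilon-\mu_\epsilon(U)\int F\,d\mu_P\Big|\le C\delta_\epsilon .$$

(iii) If $\Sigma=P$, then for all $t\ge0$, uniformly for $x_0$ in bounded sets,

$$\Big|\mathbb EF(X_t)-\int F\,d\mu_P\Big|\le C\big(\delta_\epsilon+e^{-c\epsilon^2t}\big).$$

**Proof.** The set $P$ is compact, and it is open in $\Sigma$ by Theorem 2.1(iii). We may therefore take $O=P$, so that $\tau_O=\infty$, and assume $\bar U\cap\Sigma=P$. Let $T_t$ be the semigroup of $Z$, and put $\|F\|=\operatorname{osc}F+\operatorname{Lip}F$. Lipschitz functions on $P$ are extended to $\mathbb R^n$ with the same bounds and Lipschitz constant.

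(i) Following the scheme of Hairer and Mattingly (Ref. 17), we first prove

$$\operatorname{Lip}T_1F\le\tfrac12\operatorname{Lip}F+C_1\operatorname{osc}F \tag{10}$$

for all Lipschitz $F$. It suffices to consider $z,z'\in P$ with $|z-z'|<\rho$.

Let $Z$ start at $z$. Let $Y'$ solve (5) from $z'$ with the additional drift $k(Z-\pi(Y'))1_{\{t<\tau\}}$. Here $\tau$ is the first time at which $t=1$, or $|Z-\pi(Y')|=\rho$, or $V(Y')=4\delta_\epsilon^2/\theta$. For small $\epsilon$, the process $Y'$ stays in $U$ up to $\tau$, and the coefficients are Lipschitz there.

The additional drift is bounded. By Girsanov's theorem, the Cauchy–Schwarz inequality, and Lemma 3.1, the third stopping condition has probability $o(1)$ as $\epsilon\to0$. By Lemma 3.2(ii), the second has probability at most $C|z-z'|^2+o(1)$, and

$$\mathbb E\big[|Z_1-Y'_1|;\ \tau=1\big]\le Ce^{-k/2}|z-z'|+o(1).$$

The same lemma, Girsanov's theorem, and Pinsker's inequality bound the total variation distance between the laws of $Y'$ and the uncontrolled solution from $z'$ by $Ck|z-z'|+o(1)$. Letting $\epsilon\to0$ and using (8), we get

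$$|T_1F(z)-T_1F(z')|\le C\big(e^{-k/2}\operatorname{Lip}F+(1+k)\operatorname{osc}F\big)|z-z'| .$$

A large $k$ gives (10). Iteration yields $\operatorname{Lip}T_jF\le2^{-j}\operatorname{Lip}F+2C_1\operatorname{osc}F$.

Let $B\subset P$ be nonempty and relatively open, with diameter at most $1/(4C_1)$. By Lemma 3.3, lower semicontinuity, and compactness, $\mathbb P_z(Z_1\in B)\ge p>0$ for all $z\in P$. Hence

$$\operatorname{osc}T_{j+1}F\le(1-p)\operatorname{osc}F+\frac{p}{4C_1}\operatorname{Lip}T_jF\le\Big(1-\frac p2\Big)\operatorname{osc}F+\frac{p\,2^{-j}}{4C_1}\operatorname{Lip}F .$$

It follows that $T_4$ contracts the seminorm $\operatorname{osc}F+\frac{p}{8C_1}\operatorname{Lip}F$ by the factor $1-p/4$. Thus

$$\|T_jF\|\le Ce^{-cj}\|F\|. \tag{11}$$

An invariant law exists by compactness and the Feller property, and it is unique by (11). It is equivalent to $\mathcal H|_P$ by Lemma 3.3.

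(ii) Let $z(x)$ be a measurable choice of a nearest point in $P$, and put $D(x)=1\wedge|x-z(x)|$. For bounded Lipschitz $u$, estimate (8) gives

$$|\mathbb E_xu(Y_1)-T_1u(z(x))|\le C\|u\|\,(D(x)+\delta_\epsilon). \tag{12}$$

By Theorem 2.1(iii) and (6), $\int_UD\,d\mu_\epsilon\le C\epsilon$.

By (11), the function $u=\sum_{j\ge0}(T_jF-\int F\,d\mu_P)$ is bounded and Lipschitz on $P$, uniformly in $F$. It satisfies $u-T_1u=F-\int F\,d\mu_P$. Extend $u$ and multiply it by a Lipschitz cutoff $0\le\chi\le1$, supported in $U$ and equal to one on $P$. Then $|u|\le C\chi$.

Stationarity and (12), applied to $\chi$, give

$$\int_{U^c}\mathbb E_x\chi(Y_1)\,d\mu_\epsilon=\int_U\big(\chi(x)-\mathbb E_x\chi(Y_1)\big)\,d\mu_\epsilon\le C\delta_\epsilon .$$

Stationarity applied to $u$ now yields $\int_U(u(x)-\mathbb E_xu(Y_1))\,d\mu_\epsilon=O(\delta_\epsilon)$. By (12), the integrand equals $F(x)-\int F\,d\mu_P+O(D(x)+\delta_\epsilon)$. This proves (ii).

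(iii) Since $\Sigma=P$, we have $D\le C|q|$ on bounded sets. By (6), each interval $[t-1,t]$ with $t\ge1$ contains a time $s$ with $\mathbb ED(Y_s)\le C\epsilon$. The Markov property and (8) then give $\mathbb ED(Y_t)\le C\delta_\epsilon$ for all $t\ge1$.

Write $t=t_0+N$, with $N$ an integer and $1\le t_0<2$. Let $F_0=F$, and let $F_j$ be the extension of $T_jF$. By (11) and (12),

$$|\mathbb EF_j(Y_{t-j})-\mathbb EF_{j+1}(Y_{t-j-1})|\le Ce^{-cj}\delta_\epsilon,\qquad 0\le j<N .$$

Sum over $j$, use $|F_N-\int F\,d\mu_P|\le Ce^{-cN}$, and return to the original time scale. For slow times $t<1$, the claim is trivial. □

Part (iii) applies to all strongly convex $C^4$ problems that satisfy (R1) on $\Sigma$. For these, Assumption A and (R2) are automatic. The set $\Sigma$ is the Pareto set, and it is connected because it is a continuous image of the simplex of weights. When $m=2$, (R1) says only that the two minimizers differ.

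## 5. Examples

**Example 5.1.** A limit law can give positive mass to dominated points. Let $n=m=2$ and

$$f_{1,2}(x)=x_1^2-x_1x_2+\tfrac14x_2^4-\tfrac12x_2^2\pm2x_1 .$$

Assumption A holds. The critical set is the curve $x_1=x_2^3-x_2$, $|x_2|\le y^*$, where $y^*\approx1.476$ is the only real root of $2y^3-3y=2$.

Its endpoints are the only critical points of $f_1$ and $f_2$, and they are nondegenerate minima. Furthermore, $\nabla f_1-\nabla f_2=(4,0)$ and $\partial_1\partial_2f_i=-1$. These facts give Assumption B.

The regular set consists of the two arcs $1/\sqrt3<|x_2|\le y^*$. The map $x\mapsto-x$ exchanges the arcs and preserves $\mu_\epsilon$. By Theorem 4.1, every limit law is equivalent to arc length on both arcs.

On the subarcs with $|x_2|<1$, we have $x_1x_2<0$, so that $(x_1,-x_2)$ dominates $x$. Thus the stationary mass of the dominated points stays bounded away from zero as $\epsilon\to0$, even in a region separated from the Pareto set. In scalar optimization, by contrast, the Gibbs laws concentrate on global minimizers.

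**Example 5.2.** Let $m=2$ in Theorem 4.2. Then $y=f_1-f_2$ maps $P$ diffeomorphically onto an interval. Put $a=|\nabla(f_1-f_2)|^2$ and $b=\Delta(f_1-f_2)$, regarded as functions of $y$ along $P$. By (RDE), $y(Z)$ is a reflected diffusion with variance $a$ and drift $b/2$. Its invariant density, which is that of $\mu_P$ in the coordinate $y$, is proportional to

$$\frac1{a(y)}\exp\Big(\int^y\frac{b}{a}\Big).$$

**Example 5.3.** Let $f_i=|x-c_i|^2/2$, with affinely independent $c_i$ and $n\ge m$. Then $P$ is the simplex spanned by the $c_i$. Each coordinate of $Y$ orthogonal to $P$ solves

$$d\xi=-\epsilon^{-2}\xi\,dt+dw$$

for a scalar Brownian motion $w$. Started at zero, this Ornstein–Uhlenbeck process has a maximum over $[0,1]$ of exact order $\delta_\epsilon$. Hence the rate in (8) is optimal.

Its stationary standard deviation is $\epsilon/\sqrt2$, so the noise term in Theorem 4.2 is optimal up to the factor $\sqrt{\log(1/\epsilon)}$. Parallel to $P$, the process $X$ moves like $\epsilon B$ until it reaches the relative boundary. The time scale $\epsilon^{-2}$ in Theorem 4.2(iii) is therefore optimal as well.

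Some questions remain open. Theorem 4.1 does not determine which components of $\mathcal R$ are charged, or with what weights. We have not proved that the limit law is unique when $\Sigma$ is disconnected or contains nonregular points, and Theorem 3.2 does not follow the process through such points.
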